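# What the Polynomial Mixer Can Generate: A Characterization of Diffusion Models with a Pooled State

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polynomial Mixer (PoM) replaces attention by a pooled state that every token reads. Its cost is subquadratic only while this state is sublinear in the number $n$ of tokens. We determine which distributions a diffusion model can represent in that regime. For arbitrary bounded data, three properties are equivalent: a sublinear state attains the optimal diffusion loss; a stochastic sampler with sublinear state and any number of steps generates the data; the data are close to a mixture of $e^{o(n)}$ product measures. We also characterize what hybrids of PoM and local attention generate. Among stationary ergodic sources on a finite alphabet, PoM alone generates exactly those whose tokens are independent given the tail field. Hybrids generate exactly those isomorphic to the product of a Bernoulli shift and a zero-entropy system. Finally, on any data, a sublinear pooled state denoises no better than a fixed subsample of $o(n)$ tokens, and for stationary sources we compute the resulting loss exactly.

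## 1. Introduction

Picard and Dufour [1] trained image and video diffusion models in which attention is replaced by the Polynomial Mixer. A follow-up [2] found that interleaving PoM with local attention closes the remaining gap on several tasks. Both papers support the replacement by a universal approximation theorem.

That theorem fixes the sequence length and lets the network grow, whereas the reason to use PoM is to let the sequence grow. Every token gates every entry of the state, so a state of size $m$ costs at least order $nm$ operations. The relevant question is therefore what can be generated when $m=o(n)$. Counting the bits exchanged in one forward pass does not answer it. A sampler may call the network arbitrarily often, so neither its total communication nor its receptive field is bounded.

In this paper, we answer the question for both architectures. Our contributions are the following:

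- ✓ We characterize the data on which a sublinear pooled state attains the optimal loss, and show that these are exactly the data it can generate. We also characterize the data that hybrids generate (Theorem 2).
- ✓ We show that a sublinear pooled state can always be replaced, at negligible cost in loss, by a small fixed subsample of the input (Theorem 3).
- ✓ We classify the stationary sources generated by each architecture (Theorem 6).
- ✓ We give an exact formula for the best loss on such sources (Theorem 8).

The results concern how tokens communicate. Computation within a token or a window is unrestricted, so the negative statements hold for all weights, while the positive ones do not bound the size of the feed-forward layers.

## 2. Related Work

**Fast alternatives to attention.** Communication arguments give lower bounds for a forward pass of efficient architectures, including hybrids [3, 4]. The pooled dimension needed for universality is studied in [5]. These results concern worst-case functions and do not describe the distributions obtained by iterating a network.

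**Diffusion with constrained denoisers.** The closest work in aim is by Huang, Li and Montanari [6]. For a class of Gibbs measures on sparse random graphs, they characterize when finite-window masked diffusion with the true local conditionals succeeds. We consider Gaussian diffusion, add a global state, and allow arbitrary data and arbitrary networks. Montanari [7] shows experimentally that local denoisers can miss global correlations. Nam, Sly and Zhang [8] use the reverse diffusion to construct factors of i.i.d. processes.

**Mixtures of product measures.** Eldan [9] and Austin [10] prove that a Gibbs measure whose potential has a low-complexity gradient is close to a small mixture of products. Lemma 4 is a dynamical counterpart. Its drift need not be a gradient and may use a new set of messages at every step.

Our proofs borrow pinning [11], Maurey's sampling idea [12], the entropy method for propagation of chaos [13], sticky reflection couplings [14], and loss estimation from universal denoising [15]. The results from ergodic theory that we use are stated in Section 4.

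## 3. Pooled Denoisers and Samplers

Tokens are indexed by the box $\{1,\dots,L\}^p$, with $n=L^p$, and take values in the unit ball $\mathbb B\subset\mathbb R^d$. The integers $p,d$ are fixed. The *data* are a sequence $\mu=(\mu_n)$ of laws on $\mathbb B^n$. Logarithms are natural, and laws are compared by
$$\bar d(\mu_n,\nu_n)=\inf_{\text{couplings}}\frac1n\sum_i\mathbb E|X_i-X_i'|.$$

Let $N(i)$ be the set of positions within $\ell^\infty$ distance $r$ of $i$. A *rule of radius $r$ and state $m$* is a family of measurable maps
$$\varphi_i(x_{N(i)},w)\in\mathbb B,$$
where the *message* $w$ ranges over a set of size at most $e^m$.

Recall that $\mathrm{PoM}(X)=W_o[\sigma(W_sX)\circ H(X)\mathbf 1^\top]$, where $H(X)\in\mathbb R^{kD}$ is a sum of tokenwise features [1].

**Proposition 1.** *Consider a network made of tokenwise maps, local layers whose radii sum to $r$, and $\ell$ unmasked mixers whose states are stored with $a$ bits per entry. Its output, clipped to $\mathbb B$, equals $\varphi_i(x_{N(i)},w(x))$ for a rule of radius $r$ and state $a\ell kD\log2$.*

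*Proof.* Let $w(x)$ list the $\ell$ states. Once they are frozen, every mixer is a tokenwise map. ∎

Pure PoM has radius $0$. The same description applies to non-causal linear attention and to latent bottlenecks.

### 3.1. Loss and sampling

Let $X\sim\mu_n$ and $Y_t=tX+B_t$, where $B$ is a Brownian motion, so that $t$ is the signal-to-noise ratio. A *denoiser* of radius $r$ and state $m$ has the form $D_{t,i}(y)=\varphi_{t,i}(y_{N(i)},w_t(y))$. Its loss is
$$\mathcal L_T(D)=\frac1n\int_0^T\mathbb E|D_t(Y_t)-X|^2\,dt .$$
The unconstrained minimum $\mathcal L^*_T$ is attained by $f_t(y)=\mathbb E[X\mid Y_t=y]$. The noise-prediction and flow-matching losses differ from $\mathcal L_T$ by a weight in $t$.

A *sampler* starts from $x^0\sim\mathcal N(0,v_0I)$, with $v_0\ge0$, and iterates
$$x^{k+1}=x^k+h_kb^k+\sqrt{h_k}\,\xi^k,\qquad b^k_i=\varphi_{k,i}(x^k_{N(i)},W_k),\qquad 0\le k<K. \tag{1}$$
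Here the $h_k>0$ are deterministic and each $\varphi_k$ is a rule of radius $r$ and state $m$. The pair $(x^k,W_k)$ is adapted to a filtration $(\mathcal F_k)$, and $\xi^k$ is standard Gaussian and independent of $\mathcal F_k$. Messages may thus depend on the whole past and on outside randomness. The output is a tokenwise function of $x^K$ with values in $\mathbb B^n$. We put $t_k=h_0+\dots+h_{k-1}$ and call $t_K$ the *duration*.

After rescaling, ancestral DDPM sampling [16] with a clipped prediction of $X$ has the form (1). Its duration is at most the final signal-to-noise ratio.

We say that $\mu$ is *generated with state $o(n)$* if, for every $\varepsilon>0$, there are samplers with state $m_n=o(n)$ and duration bounded in $n$ whose output laws $\hat\mu_n$ satisfy $\limsup\bar d(\mu_n,\hat\mu_n)\le\varepsilon$. The number of steps is unrestricted. *Bounded radius* means that $r$ may depend on $\varepsilon$ but not on $n$.

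We use two standard facts.

**(F1)** The process $Y$ solves $dY_t=f_t(Y_t)dt+d\tilde B_t$, and $f_t(Y_t)$ is a martingale [7]. Consider the *exact scheme*, with $x^0=0$, $b^k=f_{t_k}(x^k)$, steps at most $h$ and duration $T$. Girsanov's theorem gives
$$\mathrm{KL}\big((Y_{t_k})_k\,\|\,(x^k)_k\big)\le\tfrac12\sum_k\int_{t_k}^{t_{k+1}}\mathbb E|f_t(Y_t)-f_{t_k}(Y_{t_k})|^2dt\le \frac{hn}2 .$$
If $h=o(1/n)$, projecting each token of $x^K/T$ on $\mathbb B$ therefore gives a law within $\sqrt{d/T}+o(1)$ of $\mu_n$.

**(F2)** If $f'_t$ is the posterior mean for another prior, with observation $Y'$, then [17]
$$\int_0^T\mathbb E|f_t(Y_t)-f'_t(Y_t)|^2dt=2\,\mathrm{KL}(Y_T\|Y'_T).$$
By convexity, this is at most $T\,\mathbb E|X-X'|^2$ for any coupling of the priors.

### 3.2. Theoretical analysis

Cut the box into cubes of side $g$, allowing smaller pieces at the border. A *$g$-product* is a law under which these cubes are independent. Define
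$$\rho_g(\mu)=\inf\Big\{\limsup_n\bar d(\mu_n,\nu_n):\ \nu_n\text{ is a mixture of }e^{o(n)}\ g\text{-products on }\mathbb B^n\Big\}.$$

**Theorem 2 (Characterization).** *For any data $\mu$, the following are equivalent.*

*(a) For every $T$, there are denoisers of radius $0$ and state $o(n)$ with $\mathcal L_T-\mathcal L_T^*\to0$.*

*(b) $\mu$ is generated with radius $0$ and state $o(n)$.*

*(c) $\rho_1(\mu)=0$.*

*Moreover, $\mu$ is generated with bounded radius and state $o(n)$ if and only if $\inf_g\rho_g(\mu)=0$.*

The message in (a) is an arbitrary function of the input. The next result shows that a very simple message always suffices. A *thumbnail* is the list $(q(y_i))_{i\in S}$, where $S$ is a fixed set of $o(n)$ positions and $q$ is a finite quantizer of $\mathbb R^d$.

**Theorem 3 (Thumbnails).** *Fix $r,T,\varepsilon$, any data, and rules $\varphi_t$ of radius $r$ and state $o(n)$. One can choose the messages $w_t$ as functions of a thumbnail so that*
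$$\mathcal L_T(D)\le\frac1n\int_0^T\mathbb E\min_w\sum_i|\varphi_{t,i}(Y_{t,N(i)},w)-X_i|^2\,dt+\varepsilon+o(1).$$

The right side lets the message depend even on the clean data. A thumbnail is computed by one mixer of degree $1$ placed between position-dependent tokenwise maps. Each token of $S$ writes its symbol into its own coordinate of $H$, the other tokens write zero, and $W_s=0$.

Theorem 2 also relies on two lemmas. For $X=(X_1,\dots,X_n)$, the conditional total correlation is
$$\mathrm{TC}(X|Z)=\mathbb E\,\mathrm{KL}\big(P_{X|Z}\,\|\otimes_iP_{X_i|Z}\big).$$
It does not increase under independent tokenwise channels. The chain rule gives
$$\mathrm{TC}(X|Z,W)=\mathrm{TC}(X|Z)+I(X;W|Z)-\sum_iI(X_i;W|Z). \tag{2}$$

**Lemma 4 (Decoupling).** *Consider a sampler of radius $0$, state $m$ and duration $T$, on $n$ tokens of arbitrary dimensions. For every $\lambda\ge4$ there is a set $\mathcal K$ of steps such that*
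$$m|\mathcal K|+\mathrm{TC}\big(x^K\mid (W_k)_{k\in\mathcal K}\big)\le(1+2T)\Big(2\lambda m+\frac{16n}\lambda\log(e+\lambda T)\Big).$$

**Lemma 5 (Stability).** *Let $x$ follow the first equation of (1) with any adapted drift $b^k\in\mathbb B^n$ and duration at most $T$. Given rules $\varphi_k$ of radius $r$ and adapted messages $W_k$, put*
$$e_k=\frac1n\sum_i\mathbb E|b_i^k-\varphi_{k,i}(x^k_{N(i)},W_k)|.$$
*On an enlarged space there is a sampler $\tilde x$ with rules $\varphi_k$ and the same messages such that*
$$\frac1n\sum_i\mathbb P(x_i^K\ne\tilde x_i^K)\le C(T,r,p)\Big(\sum_kh_ke_k\Big)^{1/3}.$$

Neither bound depends on the number of steps or on any smoothness of the rules. Theorem 3 and both lemmas are proved in the appendix.

*Proof of Theorem 2.*

**Mixtures can be generated.** Given a mixture of $M$ $g$-products, draw its label $Z$ once and send $W_k=Z$ at every step. Each cube runs the exact scheme for its own law given $Z$. By (F1), this sampler has error at most $\sqrt{d/T}+o(1)$. Its radius is $g-1$, its state is $\log M$, and $T$ does not depend on $g$. This proves (c)⇒(b) and sufficiency in the last assertion.

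**Generated laws are close to mixtures.** Take samplers of radius $r$, state $m=o(n)$, duration at most $T$ and limiting error at most $\varepsilon$. Fix $g$, and replace $\varphi_{k,i}$ by $0$ whenever $N(i)$ leaves the cube of $i$. This changes at most a fraction $2pr/g$ of the positions. By Lemma 5, a sampler $\tilde x$ with the modified rules has output within $C'g^{-1/3}$ of the original output, where $C'$ depends only on $T,r,p$.

Now regard each cube as one token. Then $\tilde x$ has radius $0$ and drifts bounded by $g^{p/2}$. Multiplying space by $g^{p/2}$ and time by $g^p$ brings it to the form (1).

Apply Lemma 4 with $\lambda=4+\sqrt{n/(m+1)}$. The variable $Z=(W_k)_{k\in\mathcal K}$ takes $e^{o(n)}$ values, and the output cubes have total correlation $o(n)$ given $Z$.

Marton's inequality [18] couples any law $P$ on $n'$ coordinates with a product law $Q$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P\|Q)/2n'}$. Here $n'\ge n/g^p$. Applied given $Z$, it puts the output of $\tilde x$ within $o(1)$ of a mixture of $e^{o(n)}$ $g$-products. Hence
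$$\rho_g(\mu)\le\varepsilon+C'g^{-1/3}\quad\text{for every }g. \tag{3}$$
Letting $g\to\infty$ and then $\varepsilon\to0$ proves necessity in the last assertion. If $r=0$ and $g=1$, no rule is modified, so $\rho_1\le\varepsilon$. This proves (b)⇒(c).

**(c)⇒(a).** Couple $X$ with $(X',Z)$, where $Z$ takes $e^{o(n)}$ values, $X'$ has independent tokens given $Z$, and $\mathbb E|X-X'|^2\le\varepsilon n$. The posterior mean for the prior $P_{X'|Z=z}$ acts tokenwise, so it defines a rule of radius $0$ with message $z$.

Apply (F2) given $Z$. Since conditioning on $Z$ cannot increase the optimal loss, this rule with message $Z$ has loss at most $\mathcal L_T^*+T\varepsilon$. Theorem 3 replaces $Z$ by a function of the input at cost $\varepsilon+o(1)$. Let $\varepsilon\to0$ slowly with $n$.

**(a)⇒(b).** Let $e(t)=\frac1n\mathbb E|D_t(Y_t)-f_t(Y_t)|^2$, so that $\int_0^Te\to0$. Divide $[0,T]$ into intervals of length $h=T/n^2$. Inside each, choose a point where $e$ is at most its average over that interval. Together with $0$ and $T$, these points form a grid with steps at most $2h$ and
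$$\sum_kh_ke(t_k)\le4h+2\int_0^Te\longrightarrow0.$$

Run the exact scheme $x$ on this grid and set $W_k=w_{t_k}(x^k)$. By (F1), $(x^k)$ is within $o(1)$ of $(Y_{t_k})$ in total variation. The errors in Lemma 5 for the rules of $D$ thus satisfy $e_k\le\sqrt{e(t_k)}+o(1)$, uniformly in $k$, so $\sum h_ke_k\to0$. The lemma gives samplers of radius $0$ and state $o(n)$ with error at most $\sqrt{d/T}+o(1)$, and $T$ is arbitrary. ∎

Finite precision in Proposition 1 is inessential. Suppose the states, and the Lipschitz constant of each output in the states, are polynomially bounded in $n$. Rounding to $O(\log n)$ bits per entry then changes each output by $o(1)$, and Lemma 5 transfers this to the samples.

## 4. Stationary Sources with PoM

We now take $p=1$. Let $(X_i)_{i\in\mathbb Z}$ be a stationary ergodic process with values in a finite subset of $\mathbb B$, and let $\mu_n$ be the law of $X_1^n=(X_1,\dots,X_n)$. We may assume that approximating laws use the same alphabet, since projecting on the nearest symbol at most doubles $\bar d$. The distance is then equivalent to Ornstein's.

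The *tail field* is
$$\Pi=\bigcap_k\sigma(X_j:j\le-k).$$
Every finite-valued stationary factor of $X$ that is $\Pi$-measurable has zero entropy [19]. If $\mathsf h$ is the entropy rate of $X$, then
$$H(X_1^n|\Pi)\ge H(X_1^n|X_{\le0})=n\mathsf h,\qquad\text{so}\qquad I(X_1^n;\Pi)=o(n). \tag{4}$$

A process is *Bernoulli* if it is isomorphic to an i.i.d. process. Let $\mathcal C$ be the class of ergodic finite-valued processes isomorphic to the product of a Bernoulli shift and a zero-entropy system. Trivial factors are allowed. We use four published theorems.

- **(E1)** Suppose that, for every $\varepsilon$ and all large $g$, a process is within $\varepsilon$ in $\bar d$ of the concatenation of independent copies of $X_1^g$. Then it is Bernoulli (Shields [20]).
- **(E2)** A finite-valued factor of a process in $\mathcal C$ is in $\mathcal C$ (Thouvenot [21]).
- **(E3)** The class $\mathcal C$ is closed in $\bar d$ (Shields and Thouvenot [22]).
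- **(E4)** For every $\delta>0$, an ergodic process is isomorphic to the product of a Bernoulli shift and a system of entropy less than $\delta$ (Austin [23]).

### 4.1. Generation

**Theorem 6 (Classification).** *The sources generated with each budget are exactly the following.*

| | Radius | State | Sources |
|---|---|---|---|
| 1. PoM | $0$ | $o(n)$ | tokens conditionally independent given $\Pi$ |
| 2. Local attention | bounded | $0$ | Bernoulli |
| 3. Hybrid | bounded | $o(n)$ | Bernoulli × zero entropy, that is, $\mathcal C$ |
| 4. Growing hybrid | any given $r_n\to\infty$ | $o(n)$ | all |

The proof uses the fact that a sublinear message says almost nothing about a typical window beyond what $\Pi$ says.

**Lemma 7.** *Fix $g$ and let $A_j=X_{j+1}^{j+g}$. If $Z=Z_n$ is jointly distributed with the source and $H(Z)=o(n)$, then*
$$\sum_{0\le j<n}I(A_j;Z|\Pi)=o(n).$$
*The same holds if $A_j$ also includes the corresponding tokens of $Y_t$.*

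*Proof.* For $\ell>g$, put $\delta_\ell=H(X_1^g|\Pi)-H(X_1^g|X_{\le g-\ell})$. Backward martingale convergence gives $\delta_\ell\to0$.

Consider the $A_j$ with $j$ in one residue class modulo $\ell$. By the chain rule, their total correlation given $\Pi$ is at most $\delta_\ell$ times their number. Including the noisy tokens does not increase it. Applying (2) to each class bounds the sum by $\ell H(Z)+n\delta_\ell$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

*Proof of Theorem 6.*

**Sufficiency.** Suppose the source is isomorphic to the product of a Bernoulli shift and a system of entropy at most $\delta$. Fix $\varepsilon$. There are independent processes $U$ and $V$, with $U$ i.i.d. and $V$ finite-valued, ergodic and of entropy at most $\delta$, such that for some $\ell$ the token $X_i$ equals a fixed function of $(U,V)_{i-\ell}^{i+\ell}$ with probability at least $1-\varepsilon$.

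Use this function when its window lies inside one block of length $g$, and a constant symbol otherwise. The expected fraction of altered tokens is at most $\varepsilon+2\ell/g+o(1)$. Given $V_1^n$, the result is a $g$-product. By the Shannon–McMillan theorem, $V_1^n$ lies in a set of size $e^{\delta n+o(n)}$ with probability tending to one.

For $g\ge\ell/\varepsilon$, the first construction in the proof of Theorem 2 therefore has error $O(\varepsilon)$, radius less than $g$, state $\delta n+o(n)$, and a duration depending only on $\varepsilon$ and $d$. Taking $\delta=0$ gives row 3, and taking $V$ constant gives row 2. For row 4, use (E4) and let $\delta\to0$ so slowly with $n$ that these estimates hold and $g\le r_n$.

For row 1, let $V_i$ be the law $P_{X_i|\Pi}$ rounded to a finite $\varepsilon$-net. This process has zero entropy. Drawing tokens independently from the laws $V_i$, and restricting $V_1^n$ to a typical set, gives $\rho_1=O(\varepsilon)$.

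**A canonical approximation.** For necessity, suppose that $\nu_n$ is a mixture of $e^{o(n)}$ $g$-products with $\bar d(\mu_n,\nu_n)\le\varepsilon+o(1)$. Take $n$ divisible by $g$, and let $j$ range over multiples of $g$. Define
$$\theta_j=P_{A_j|\Pi},\qquad \mu^{(g)}=\mathbb E\bigotimes_j\theta_j .$$
We claim that
$$\bar d(\mu_n,\mu^{(g)}_n)\le2\varepsilon+o(1). \tag{5}$$

Couple $X_1^n$ optimally with $X'\sim\nu_n$. Include the mixture label $Z$, and make $(X',Z)$ conditionally independent of the whole source given $X_1^n$. The blocks $A'_j$ of $X'$ are independent given $Z$, so (4) gives
$$\sum_jI(A_j';\Pi|Z)\le I(X';\Pi|Z)\le I(X_1^n;\Pi)=o(n).$$

On average over $j$ and $(Z,\Pi)$, we now have three comparisons:

- $P_{A'_j|Z}$ is within $o(1)$ of $P_{A'_j|Z,\Pi}$, by Pinsker's inequality.
- $P_{A'_j|Z,\Pi}$ is within $\varepsilon+o(1)$ of $P_{A_j|Z,\Pi}$, by the coupling.
- $P_{A_j|Z,\Pi}$ is within $o(1)$ of $\theta_j$, by Lemma 7 and Pinsker's inequality.

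Given $(Z,\Pi)$, couple $P_{A_j'|Z}$ with $\theta_j$ independently over $j$. This gives $\bar d(\nu_n,\mu_n^{(g)})\le\varepsilon+o(1)$ and proves (5).

Average the couplings in (5) over shifts by multiples of $g$ and take a weak limit. We obtain a coupling of $\mu$ and $\mu^{(g)}$ that is invariant under these shifts and has mean distance at most $2\varepsilon$.

**Necessity in row 1.** By Theorem 2 we may take $g=1$ and $\varepsilon$ arbitrarily small, so $\mu=\mu^{(1)}$. The law $\mu_n^{(1)}$ has entropy at least $nH(X_1|\Pi)$. Hence $\mathsf h\ge H(X_1|\Pi)$, and (4) gives $H(X_1^n|\Pi)\ge nH(X_1|\Pi)$ for all $n$. This is conditional independence.

**Necessity in row 3.** By Theorem 2, for every $\varepsilon$ the coupling above exists for some $g$. Round the $\theta_j$ to a finite set of rational laws, at cost $\varepsilon$, and shift the coupling by a uniform phase modulo $g$.

Let $V_i$ record the position of $i$ in its block and the rounded law of that block. Then $V$ is stationary, finite-valued and of zero entropy. The second marginal of the coupling is a sliding-block code of $(U,V)$, where $U$ is a finite-valued i.i.d. process independent of $V$. We thus obtain a stationary joining of $X$ with $(U,V)$ in which this code is at mean distance at most $3\varepsilon$ from $X$.

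In almost every ergodic component of the joining, $X$ still has law $\mu$, and $(U,V)$ is the product of $U$ with an ergodic zero-entropy process. Some such component has mean distance at most $3\varepsilon$. By (E2), its coded process lies in $\mathcal C$. Since $\varepsilon$ is arbitrary, (E3) gives $X\in\mathcal C$.

**Necessity in row 2.** When $m=0$, the mixture constructed for (3) has one component. So for every $\varepsilon$ and all large $g$, the law $\mu_n$ is within $\varepsilon+o(1)$ of a $g$-product. The block marginals of this product are on average within $\varepsilon+o(1)$ of $\mu_g$. Hence $\mu_n$ is within $2\varepsilon+o(1)$ of $\mu_g^{\otimes n/g}$, and (E1) applies. ∎

### 4.2. Training loss

Write $\mathrm{mmse}(X_0|\mathcal G)=\mathbb E|X_0-\mathbb E[X_0|\mathcal G]|^2$.

**Theorem 8 (Optimal loss).** *Over sequences of denoisers of radius $r$ and state $o(n)$, the infima of both $\liminf_n\mathcal L_T$ and $\limsup_n\mathcal L_T$ equal*
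$$\int_0^T\mathrm{mmse}\big(X_0\mid Y_{t,[-r,r]},\Pi\big)\,dt .$$

*Proof.* Fix $t$ and apply Lemma 7 to $Z=w_t(Y_t)$ and to the windows of $(X,Y_t)$. On average over positions, the joint law of the window, $Z$ and $\Pi$ is within $o(1)$ in total variation of the law that makes the first two independent given $\Pi$. Under that law, any function of $Z$ and the noisy window has error at least the integrand. Errors are bounded by $4$, so Fatou's lemma gives the lower bound.

For the upper bound, let $V_i$ be the law of $X_{i-r}^{i+r}$ given $\Pi$, rounded to a finite net within $\varepsilon$ in total variation. The Bayes estimator for the prior $V_i$ has error at most the integrand plus $8\varepsilon$. As $V$ has zero entropy, its typical strings form a message set of size $e^{o(n)}$. Atypical strings and border positions contribute $o(1)$. Theorem 3 replaces the message $V_1^n$ by a function of the input. ∎

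### 4.3. Examples

**Markov chains.** An irreducible aperiodic Markov chain has a trivial tail field. By Theorem 8, pure PoM with sublinear state has the same limiting optimal loss on it as a network with no token mixing. By Theorem 6, it generates the chain only if the chain is i.i.d.

**A camera in a fixed scene.** Color the integers independently with two equally likely colors, and run a simple random walk on them. Let $X_i$ record the $i$-th move and the color currently seen. Kalikow [24] proved that this process, whose tail field is trivial, is not Bernoulli. It is therefore outside $\mathcal C$, and no hybrid of bounded radius and sublinear state generates it.

Yet by martingale convergence, the loss in Theorem 8 tends to $\lim_n\mathcal L_T^*$ as $r\to\infty$. For hybrids, unlike pure PoM, attaining the optimal loss per token does not imply that the data can be generated.

## 5. Discussion

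A sublinear pooled state supplies global variables of vanishing entropy per token, and local layers supply short-range dependence. Theorems 2 and 6 show that these are all that the two mechanisms provide, however many steps are taken. For other data, at small enough fixed error and any fixed duration and radius, the state must be of order $n$ for infinitely many $n$. The cost of PoM is then quadratic.

This is consistent with the image experiments of [1]. Their XL/2 model has $28\times4608=129{,}024$ state entries, while the latent of a $1024\times1024$ image has $65{,}536$. Those experiments do not reach the sublinear regime.

The results have three limits. First, the generation statements assume fresh noise and bounded drifts, so they do not cover deterministic DDIM or Heun sampling. Some assumption is needed there, since noiseless tokens can store all past messages in their digits. The loss statements involve no sampler. Second, causal scans give each token a different state and fall outside the model. Third, Theorems 2 and 3 apply to images and videos, but Section 4 treats one-dimensional sources only.

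## A. Proof of Theorem 3

The idea is to estimate the loss of every message from a few noisy windows. Fix a small $\delta>0$. Times $t<\delta$ contribute at most $4\delta$, so let $t\in[\delta,T]$. For a clean window $x$, define
$$\ell_{t,i,w}(x)=\mathbb E|\varphi_{t,i}(tx+B_t,w)-x_i|^2 .$$
These functions take values in $[0,4]$ and are $(4+2\sqrt T)$-Lipschitz, by the total variation bound between Gaussians. For each of the finitely many window shapes, they therefore lie in a compact set of continuous functions.

For fixed $t$, the functions $x\mapsto\mathbb P(tx+B_t\in Q)$, with $Q$ a rectangle, span a dense subspace of the continuous functions of a clean window. Indeed, a signed measure annihilating them has zero Gaussian convolution, so it is zero. A uniform approximation at time $t$ persists at nearby times.

By compactness, there is a finite list of step functions, depending only on $d,p,r,T,\delta$, such that for all $t,i,w$ some member $\psi_{t,i,w}$ satisfies
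$$\sup_x|\ell_{t,i,w}(x)-\mathbb E\psi_{t,i,w}(tx+B_t)|\le\delta .$$
We take the first such member. All members factor through one finite tokenwise quantizer $q$.

Given $X$, the variables
$$|\varphi_{t,i}(Y_{t,N(i)},w)-X_i|^2-\psi_{t,i,w}(Y_{t,N(i)})$$
are uniformly bounded and have means in $[-\delta,\delta]$. They split into $(2r+1)^p$ classes with disjoint windows, and are independent within each class. By Hoeffding's maximal inequality, the expected maximum over $w$ of the absolute value of their average over $i$ is at most $\delta+C\sqrt{(m+1)/n}$.

Draw $s=\lceil\sqrt{n(m+1)}\rceil$ positions independently and uniformly. By the same inequality, averaging $\psi_{t,i,w}$ over these positions only adds an expected error of at most $C\sqrt{(m+1)/s}$, uniformly in $w$.

Let $w_t$ minimize this sampled average. Its expected loss per token exceeds that of the best message by at most $2\delta+o(1)$. Integrate over $t$ and fix a draw that does at least as well as the mean. The union $S$ of the sampled windows has size $o(n)$. Taking $(4+2T)\delta\le\varepsilon$ completes the proof. ∎

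## B. Proof of Lemma 4

We reveal messages at random times and follow the total correlation of a smoothed copy of the iterate. By (2), a reveal adds at most $m$, and it removes the information that the message shares with the individual tokens.

**Reveals.** Take an independent Poisson process of rate $\lambda$ on $[0,T]$. Let $Z_t$ record the pair $(k,W_k)$ for each step whose interval $(t_k,t_{k+1}]$ contains a Poisson point no later than $t$. Put
$$G_k=\mathrm{TC}(x^k|Z_{t_k}),\qquad \Delta=\lambda m+\frac{16n}\lambda\log(e+\lambda T).$$
We will prove that
$$G_j\le(1+2t_j)\Delta. \tag{6}$$
This suffices. The set $\mathcal K$ of revealed steps is independent of the sampler and has mean size at most $\lambda T$. Some value of it therefore makes the left side of the lemma at most $\lambda Tm+(1+2T)\Delta$.

**Smoothing.** We have $G_0=0$. Fix $j\ge1$, $\tau=t_j$ and $c\in(0,\frac12]$. For $t\in[t_k,t_{k+1}]$ with $k<j$, let
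$$y=x^k+(t-t_k)b^k+\sqrt\eta\,\zeta,\qquad \eta=(t-t_k)+c(\tau-t),$$
where $\zeta$ is an independent standard Gaussian. Put $F_c(t)=\mathrm{TC}(y|Z_t)$.

Since $\xi^k$ is independent of $(x^k,b^k,Z_{t_{k+1}})$, the definitions agree at the ends of the steps. Moreover $F_c(0)=0$ and $F_c(\tau)=G_j$. On each step, $\eta\ge ch_k>0$.

We use the following standard identities. Let $x$ have sub-Gaussian tails, let $b$ be bounded, and let $s$ be the score of $y=x+ab+\sqrt\eta\,\zeta$, evaluated at $y$. The differential entropy of $y$ is continuously differentiable for $\eta>0$, with
$$\partial_a\mathrm h(y)=-\mathbb E[b\cdot s],\qquad\partial_\eta\mathrm h(y)=\tfrac12\mathbb E|s|^2. \tag{7}$$
These follow by differentiating the Gaussian convolution and integrating by parts. They apply to all conditional laws below, because $x^k$ is a Gaussian plus a bounded vector and we condition on finite-valued variables.

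**The derivative.** Within step $k$, abbreviate $x=x^k$, $b=b^k$, $W=W_k$ and $Z=Z_t$. Let $s$ be the score of $y$ given $Z$, and let $\bar s_i$ be the score of $y_i$ given $Z$. Define $s'$ and $\bar s'$ in the same way given $(Z,W)$. Then
$$\bar s_i=\mathbb E[s_i|y_i,Z],\qquad \bar s_i'=\mathbb E[s_i'|y_i,Z,W],$$
$$s=\mathbb E[s'|y,Z],\qquad\bar s_i=\mathbb E[\bar s'_i|y_i,Z].$$
Put
$$v=s-\bar s,\qquad I=I(y;W|Z)\le m,\qquad J=\sum_iI(y_i;W|Z),\qquad M=I+J,$$
and write $\|\cdot\|$ for the $L^2$ norm.

The current message is still hidden with probability $\alpha=e^{-\lambda(t-t_k)}$, so
$$F_c=\alpha\,\mathrm{TC}(y|Z_{t_k})+(1-\alpha)\,\mathrm{TC}(y|Z_{t_k},W).$$
Differentiating with (2) and (7) gives
$$F_c'=\mathbb E[b\cdot v]-\frac{1-c}2\|v\|^2+\lambda(I-J). \tag{8}$$
Varying only $\eta$, (7) also gives
$$-2\,\partial_\eta M=\|s-s'\|^2+\|\bar s-\bar s'\|^2. \tag{9}$$

**The drift term.** Let $\bar b_i=\mathbb E[b_i|y_i,Z,W]$. Then $\mathbb E[\bar b\cdot(s'-\bar s')]=0$ and $\|\bar b\|^2\le n$. By (9),
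$$\mathbb E[\bar b\cdot v]\le\sqrt n\,\big(\|s-s'\|+\|\bar s-\bar s'\|\big)\le2\sqrt{-n\,\partial_\eta M}. \tag{10}$$

Given $(Z,W)$, the vector $y$ is obtained from $x$ through independent tokenwise channels. The pairs $(x_i,y_i)$ thus have the same conditional total correlation as the $x_i$. The chain rule gives
$$\Gamma:=\mathrm{TC}(x|Z,W)-\mathrm{TC}(y|Z,W)=\mathbb E\,\mathrm{KL}\big(P_{x|y,Z,W}\,\|\otimes_iP_{x_i|y_i,Z,W}\big).$$
The right side is at least the sum of the divergences of the marginals. Since $b_i$ is a function of $(x_i,W)$ of norm at most $1$, Pinsker's inequality yields
$$\big\|\mathbb E[b|y,Z,W]-\bar b\big\|^2\le2\Gamma.$$
As $v$ is a function of $(y,Z)$, it follows that
$$\mathbb E[(b-\bar b)\cdot v]-\tfrac14\|v\|^2\le2\Gamma. \tag{11}$$

We also have the crude bound $\mathbb E[b\cdot v]-\frac14\|v\|^2\le n$. Finally, (2) gives $\mathrm{TC}(x|Z,W)\le G_k+m$ and $\mathrm{TC}(y|Z,W)=F_c+I-J$, so
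$$0\le\Gamma\le G_k+m+J-F_c.$$
Combining these bounds with (8), (10) and (11),
$$F_c'+2F_c\le2(G_k+m+J)+\lambda(I-J)+\min\Big\{n,\,2\sqrt{-n\,\partial_\eta M}\Big\}. \tag{12}$$

**Averaging over the smoothing level.** Write $\langle\cdot\rangle$ for the average over $c\in(0,\frac12]$ with density $8c$, and put $u=\tau-t$. At fixed $t$ we have $\partial_cM=u\,\partial_\eta M$ and $0\le M\le(n+1)m$. Cauchy–Schwarz and an integration by parts give
$$\Big\langle\sqrt{-\partial_\eta M}\Big\rangle^2\le8\int_0^{1/2}4c^2(-\partial_\eta M)\,dc\le\frac{8\langle M\rangle}u .$$
The average of the last term in (12) is therefore at most
$$\min\Big\{n,\sqrt{32n\langle M\rangle/u}\Big\}\le\frac\lambda2\langle M\rangle+n\min\Big\{1,\frac{16}{\lambda u}\Big\}.$$

The total coefficient of $\langle J\rangle$ is now $2-\lambda/2\le0$. Since also $2m+\frac32\lambda\langle I\rangle\le2\lambda m$, the averaged right side of (12) is at most
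$$2G_k+2\lambda m+n\min\{1,16/(\lambda u)\}.$$

**Conclusion.** Multiply (12) by $e^{-2(\tau-t)}$, integrate over $t$, and then average over $c$. We have
$$\int_0^T\min\Big\{1,\frac{16}{\lambda u}\Big\}du\le\frac{16}\lambda\log(e+\lambda T),$$
so
$$G_j\le\Delta+\sum_{k<j}G_k\int_{t_k}^{t_{k+1}}2e^{-2(\tau-t)}dt .$$
If (6) holds for all $k<j$, the sum is at most
$$\Delta\int_0^\tau2e^{-2(\tau-t)}(1+2t)\,dt=2\tau\Delta.$$
This proves (6) by induction. ∎

## C. Proof of Lemma 5

Set $\tilde x^0=x^0$. At step $k$, let $\tilde b^k_i=\varphi_{k,i}(\tilde x^k_{N(i)},W_k)$. Using independent Brownian bridges, realize each $x_i^{k+1}$ as the endpoint of a Brownian motion started at $x_i^k+h_kb_i^k$ and run for time $h_k$.

Start a second motion at $\tilde x_i^k+h_k\tilde b_i^k$. Let it be the mirror image of the first in the bisecting hyperplane until they meet, and let the two coincide afterwards. Its endpoint is $\tilde x_i^{k+1}$. Given the joint past, the second motions are independent Brownian motions. Hence $\tilde x$ is a sampler for the enlarged filtration.

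Two such motions started at distance $z$ have not met by time $u>0$ with probability
$$\Phi_u(z)=\mathbb P\big(|\mathcal N(0,u)|<z/2\big).$$
This function is $(2\pi u)^{-1/2}$-Lipschitz. Put $\Phi_0(z)=\mathbf 1_{z>0}$. For $k<j$, the Markov property gives
$$\begin{aligned}\mathbb E\,\Phi_{t_j-t_{k+1}}\big(|x_i^{k+1}-\tilde x_i^{k+1}|\big)&=\mathbb E\,\Phi_{t_j-t_k}\big(|x_i^k-\tilde x_i^k+h_k(b_i^k-\tilde b_i^k)|\big)\\&\le\mathbb E\,\Phi_{t_j-t_k}\big(|x_i^k-\tilde x_i^k|\big)+\frac{h_k\,\mathbb E|b_i^k-\tilde b_i^k|}{\sqrt{2\pi(t_j-t_k)}}.\end{aligned}$$

Let $\delta_k=\frac1n\sum_i\mathbb P(x_i^k\ne\tilde x_i^k)$ and $\kappa=(2r+1)^p$. The values of $\varphi_{k,i}$ on $x^k$ and $\tilde x^k$ agree when their windows agree, and differ by at most $2$ otherwise. Telescoping and averaging over $i$ gives
$$\delta_j\le\sum_{k<j}\frac{h_k(e_k+2\kappa\delta_k)}{\sqrt{2\pi(t_j-t_k)}}. \tag{13}$$

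For any nonnegative decreasing function $\chi$, we have $\sum_{k<j}h_k\chi(t_j-t_k)\le\int_0^T\chi$. By Hölder's inequality and $e_k\le2$, the terms of (13) containing $e_k$ therefore sum to at most
$$A=\Big(4\sum_kh_ke_k\Big)^{1/3}\Big(\int_0^T(2\pi u)^{-3/4}du\Big)^{2/3}.$$

Let $\gamma=8\kappa^2$ and $Q=\max_je^{-\gamma t_j}\delta_j$. Multiplying (13) by $e^{-\gamma t_j}$ gives
$$Q\le A+2\kappa Q\int_0^\infty\frac{e^{-\gamma u}}{\sqrt{2\pi u}}\,du=A+\frac Q2 .$$
Thus $\delta_K\le2Ae^{8\kappa^2T}$, which is the claimed bound. ∎
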